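# How Many Evaluations Does a Monotonic Explanation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated Gradients preserves average strong pairwise monotonicity, but it reads the model along a whole segment. The baseline Shapley value reads finitely many points, but it violates this axiom. We ask how few points suffice to preserve the axiom together with linearity, completeness, dummy and average individual monotonicity. Finitely many suffice exactly when the feature changes have rational ratios. For two features with coprime changes $p\le q$, the answer is $\Theta(q/p+\log q)$. For any fixed number of features with coprime integer changes of comparable size $N$, it is $\Theta(\log N)$. In contrast, when the model is defined only at integer points, $m-1$ counts of size $n$ and one binary feature require $\Omega(n^{m/2})$ evaluations.

## 1 Introduction

In a credit model, a long delinquency should weigh at least as much as a short one. Chen [1] asked that explanations respect such rankings per unit of each feature, and called this average strong pairwise monotonicity (ASPM). That paper shows that Integrated Gradients (IG) [2] preserves ASPM and that the baseline Shapley value (BShap) [3] does not. It closes by asking for a modified Shapley value that preserves ASPM and suits discrete features. A later pairwise axiom [4], which BShap satisfies, compares total attributions rather than attributions per unit.

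Cost sharing offers one answer. The discrete Aumann–Shapley method [5, 6] treats every unit of every feature as a player, and it preserves ASPM (Example 3.5). However, it sums over the whole grid between baseline and explicand, which has about $N^m$ points for $m$ features of size $N$. A recent adaptation to explanations also tabulates a full grid [7]. Lower bounds are known for computing the Shapley value itself [8]. We know of none that covers all methods preserving ASPM.

Our question is therefore: **how many evaluations of the model does ASPM require?** We prove the following.

1. Incommensurable feature changes require infinitely many queries, even if the queries are adaptive and return gradients.
2. For two features, every tiling of a rectangle by integer squares gives an attribution method. These methods attain the optimal order $q/p+\log q$.
3. For any fixed number of features of comparable size, $N^m$ can be reduced to $O(\log N)$, and this is optimal.
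4. In the discrete setting, one binary feature raises the cost to $\Omega(n^{m/2})$.

The first two results build on the square-tiling theorems of Dehn [9] and Kenyon [10]. The third uses positivity certificates in the style of Pólya [11] and Handelman [12]. The fourth uses a weak-type inequality to rule out concentration, an idea also found in [13].

Section 2 fixes the setting, Section 3 proves the results, Section 4 gives examples, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Attribution

There are $m\ge2$ features. We translate the baseline to $0$ and fix an explicand $x$ with positive coordinates. Write $|x|=\sum_i x_i$, $\theta=x/|x|$ and $\mathbf 1=(1,\dots,1)$.

Models are defined on a compact box containing $[0,x]$. In the *continuous setting* they form a linear space containing all smooth functions. In the *discrete setting*, $x$ is integral and the models are all functions on the integer points of the box. A method assigns a vector $A(f)\in\mathbb R^m$ to each model $f$.

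### 2.2 Monotonicity and axioms

Following [1], $f$ is *strongly monotonic in $i$ over $j$* if it is nondecreasing in both features and $f(z+ce_i)\ge f(z+ce_j)$ whenever $c>0$ and both sides are defined.

**Definition 2.1.** A method is *admissible* if it satisfies these axioms.

- **Linearity:** $A$ is linear in $f$.
- **Completeness:** $\sum_iA_i(f)=f(x)-f(0)$.
- **Dummy:** $A_i(f)=0$ if $f$ does not depend on feature $i$.
- **Average individual monotonicity (AIM):** $A_i(f)\ge0$ if $f$ is nondecreasing in feature $i$.
- **ASPM:** $A_i(f)/x_i\ge A_j(f)/x_j$ if $f$ is strongly monotonic in $i$ over $j$.

We omit demand monotonicity. ASPM implies average cost pricing for homogeneous goods, which conflicts with demand monotonicity under additivity and dummy [14].

**Remark 2.2.** Suppose a smooth or discrete model $f$ depends on $z_i,z_j$ only through $z_i+z_j$. For large $C$, ASPM applies in both directions to $f+C(z_i+z_j)$ and to $C(z_i+z_j)$. Linearity then gives $A_i(f)/x_i=A_j(f)/x_j$.

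### 2.3 Cost

**Definition 2.3.** $Q(x)$ is the least worst-case number of queries with which a deterministic, possibly adaptive, algorithm computes some admissible method in the continuous setting. A query at $z$ reveals the germ of $f$ at $z$, including all derivatives. $Q_{\mathbb Z}(x)$ is the corresponding number in the discrete setting, where a query reveals $f(z)$.

Restricting a model to the integer points shows that $Q(x)\le Q_{\mathbb Z}(x)$.

## 3 The Cost of Monotonic Preserving

### 3.1 A lower bound for every explicand

**Theorem 3.1.** *If $Q=Q(x)$ is finite, then every ratio $x_j/x_i$ is at most $Q$ and is a fraction with numerator and denominator at most $3^{Q/2}$. In particular, if $x$ has coprime integer entries with maximum $N$, then $Q\ge\frac{2}{m-1}\log_3N$.*

*Proof.* Let $V$ be the set queried on the zero model. A model vanishing near $V$ produces the same answers, so it receives zero attribution. By linearity, models that agree near $V$ receive equal attributions. Completeness forces $0,x\in V$. Take $(i,j)=(1,2)$.

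Consider the linear system
$$g(z_1)+h(z_2)=k(z_1+z_2)\qquad(z\in V),$$
whose unknowns are the values of $g,h,k$ that appear, with $g(0)=h(0)=k(0)=0$. Extend any solution to smooth functions that are constant near each of these arguments. The two sides then agree near $V$. By linearity, dummy and completeness, the left side has attributions $g(x_1)$ and $h(x_2)$. Applying Remark 2.2 to the right side gives
$$g(x_1)/x_1=h(x_2)/x_2 .$$

The system has at most $Q$ rows, each with at most three nonzero entries, all $\pm1$. By Cramer's rule and Hadamard's inequality, its solutions are spanned by integer vectors with entries at most $3^{Q/2}$ in absolute value. The identity functions solve the system, so one of these vectors has $g(x_1)\ne0$. Then $x_2/x_1=h(x_2)/g(x_1)$ is the required fraction.

Next suppose that an interval $(s,s')\subset[0,x_2]$ longer than $x_1$ contains no second coordinate of a point of $V$. Take $0<4\varepsilon<s'-s-x_1$ and choose smooth functions $k,\chi$ as follows:

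- $k$ is nondecreasing, equals $0$ up to $s+x_1+2\varepsilon$, and equals $1$ from $s'-2\varepsilon$ on;
- $\chi$ is the identity on $[0,x_1]$, takes values in $[-\varepsilon,x_1+\varepsilon]$, and satisfies $0\le\chi'\le1$.

For $C\ge\max k'$, the model
$$f(z)=k(\chi(z_1)+z_2)+C(z_1-\chi(z_1))$$
satisfies $\partial_1f\ge\partial_2f\ge0$. Near $V$ it equals $k(z_2)+C(z_1-\chi(z_1))$. Hence $A_1(f)=0$ and $A_2(f)=1$, contradicting ASPM. No such interval exists, so $Q\ge x_2/x_1$.

Finally, for coprime entries, $N$ is the least common multiple of the denominators of the other $m-1$ ratios $x_j/N$. ∎

### 3.2 Two features

**Definition 3.2.** Let $x=(p,q)$ be integral, and tile $[0,p]\times[0,q]$ by integer squares $[a,a+c]\times[b,b+c]$. Put $\Delta=f(x)-f(0)$ and
$$\Gamma=\sum_{\text{squares}}c\,\bigl(f(a+c,b)-f(a,b+c)\bigr).$$
The *tiling method* is
$$A_1=\frac{p\Delta+\Gamma}{p+q},\qquad A_2=\frac{q\Delta-\Gamma}{p+q}.$$

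When the tiling is a single square, this is BShap.

**Theorem 3.3.** *Every tiling method is admissible. For coprime $p\le q$, both $Q(p,q)$ and $Q_{\mathbb Z}(p,q)$ are $\Theta(q/p+\log q)$.*

*Proof.* Linearity and completeness are immediate. ASPM follows from $A_1/p-A_2/q=\Gamma/(pq)$.

A generic horizontal line meets squares of total width $p$. So if $f$ depends only on $z_2$, then $\Gamma=-p\Delta$ and $A_1=0$. This is dummy for feature 1. It also lets us write
$$A_1(f)=\sum_{0\le k<p,\ 0\le l\le q}w_{kl}\,\bigl(f(k+1,l)-f(k,l)\bigr).$$
Evaluating on the indicator of $\{z_1>k,\ z_2=l\}$ gives
$$(p+q)w_{kl}=p\,[l=q]+\sum_{b=l,\ a+c>k}c\ -\sum_{b+c=l,\ a>k}c .$$
If $l=q$, the last sum is at most $p$. If $l<q$, the top edges counted in the last sum are covered by the bottom edges counted in the first. Thus $w_{kl}\ge0$, which is AIM. Feature 2 is symmetric.

A tiling with $s$ squares uses at most $2s+2$ evaluations. Kenyon [10, Theorem 1] tiles the rectangle with at most $q/p+C\log_2p$ integer squares, for an absolute constant $C$. Theorem 3.1 gives the matching lower bound. ∎

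### 3.3 Any number of features

**Theorem 3.4.** *For all $m\ge2$ and $\rho\ge1$ there is a constant $C(m,\rho)$ with the following property. If $x$ has coprime integer entries with maximum $N$ and minimum at least $N/\rho$, then*
$$\tfrac{2}{m-1}\log_3N\le Q(x)\le Q_{\mathbb Z}(x)\le C(m,\rho)\log(2N).$$

The construction moves a probability distribution of bounded support from $0$ to $x$. It halves the lattice spacing repeatedly as it approaches $x$. The difficulty is to make each move satisfy ASPM exactly.

#### Schemes

Let $t=(t_1,\dots,t_m)$ and $t_0=1$. A Laurent polynomial $F=\sum F_zt^z$ acts on models by $F[f]=\sum F_zf(z)$. We identify distributions with their generating polynomials.

A *scheme* is a tuple $P=(P_1,\dots,P_m)$ of Laurent polynomials such that, with $P_0=0$, every quotient
$$S_{ij}=\frac{P_i-P_j}{t_i-t_j}\qquad(0\le i<j\le m)$$
is a Laurent polynomial. It is *positive* if all $S_{ij}$ have nonnegative coefficients. Put $\Lambda(P)=\sum_i\theta_iP_i$.

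If $P$ is positive and $\Lambda(P)=t^x-1$, then $A_i(f)=\theta_iP_i[f]$ is admissible. Indeed, $S_{0i}$ gives dummy and AIM, and the other quotients give ASPM. The coefficients of the $\theta_iS_{0i}$ form a unit flow from $0$ to $x$ along increasing lattice edges, as in [15]. Hence $P$ is supported in $[0,x]$.

**Example 3.5.** The discrete Aumann–Shapley method is the scheme
$$P_i=|x|\int_0^1\frac{t_i-1}{1-s+st_i}\prod_j(1-s+st_j)^{x_j}\,ds .$$
The product rule gives $\Lambda(P)=t^x-1$. The scheme is positive because the fractions for $i$ and $j$ differ by $(t_i-t_j)/\bigl((1-s+st_i)(1-s+st_j)\bigr)$. After rescaling, this and Theorem 3.1 show that $Q(x)<\infty$ exactly when all ratios $x_i/x_j$ are rational.

#### The range of $\Lambda$

The factors $t_i-t_j$ are pairwise coprime, so Newton interpolation writes every scheme as
$$P_i=\sum_{k=1}^m a_k(t)\,(t_i-1)^k \tag{1}$$
with Laurent polynomials $a_k$.

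Let $p_k(\xi)=\sum_i\theta_i\xi_i^k$, and let $\mathfrak a\subset\mathbb R[[\xi]]$ be the ideal generated by $p_1,\dots,p_m$. Since all $\theta_i>0$, a Vandermonde argument on the distinct nonzero coordinates shows that $0$ is the only common complex zero of these forms. They are therefore a regular sequence, and the quotient has Hilbert series $\prod_{k=1}^m(1+y+\dots+y^{k-1})$. So $\mathfrak a$ has codimension $m!$ and contains every monomial of degree at least $D=m(m-1)$.

The ideal contains all $p_k$ with $k\ge1$, by the recurrence coming from $\prod_j(\xi_i-\xi_j)=0$. It is thus also generated by $p_1(s),\dots,p_m(s)$ for any coordinates $s_i=\varphi(\xi_i)$ with $\varphi(0)=0\ne\varphi'(0)$.

Let $I$ be the ideal of Laurent polynomials that lie in $\mathfrak a$ after the substitution $t_i=e^{\xi_i}$. By (1), $\Lambda(P)\in I$ for every scheme. Let $R_{\mathbf k}$ be the space of polynomials of degree at most $k_i$ in each $t_i$, and let $K_{\mathbf k}$ be the space of schemes with entries in $R_{\mathbf k}$.

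**Lemma 3.6.** *If all $k_i$ exceed a constant depending only on $m$, then $\Lambda(K_{\mathbf k})=I\cap R_{\mathbf k}$. This space has codimension $m!$ in $R_{\mathbf k}$ for every $\theta$.*

*Proof.* The codimension statement holds once $\mathbf k\ge D\mathbf 1$. Put $u_i=t_i-1$. Since $u_i^D\in I$, expansion in monomials of $u$ shows that $I\cap R_{\mathbf k}$ is spanned by products $Fr$ with $F\in R_{\mathbf k-D\mathbf 1}$ and $r\in I\cap R_{D\mathbf 1}$.

Fix such an $r$. For $\lambda\in\{0,\dots,m\}$, put $H_\lambda=\prod_j(1+\lambda u_j)$ and $s_i=u_i/(1+\lambda u_i)$. Then $r/H_\lambda^D$ lies in $\mathfrak a$ and is a polynomial in $s$ of total degree at most $mD$. By homogeneity it equals $\sum_ka_k(s)p_k(s)$ with $\deg a_k\le mD-k$. The scheme
$$P_i=H_\lambda^{mD}\sum_ka_k(s)s_i^k$$
lies in $K_{mD\mathbf 1}$ and has $\Lambda(P)=H_\lambda^er$, where $e=(m-1)D$.

Homogenize each $t_j$ as $b_j/a_j$. At a common complex zero of $H_0,\dots,H_m$, two of them vanish through the same index $j$, so $a_j=b_j=0$. Every monomial of multidegree $\mathbf 1$ vanishes there. The Nullstellensatz now gives $R_{\mathbf c}=\sum_\lambda H_\lambda^eR_{\mathbf c-e\mathbf 1}$ once all $c_i$ are large. Applying this to $F$ shows that $Fr\in\Lambda(K_{\mathbf k})$. ∎

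#### Positivity

For $F$ regarded as an element of $R_{\mathbf k}$, define
$$F^*(\sigma)=F(t)\prod_i(1-\sigma_i)^{k_i},\qquad t_i=\frac{1+\sigma_i}{1-\sigma_i}.$$
This is a linear bijection onto the polynomials in $\sigma$ with the same degree bounds. It respects products when degree bounds are added. Let $X=[-1,1]^m$. Call $F\in R_{\mathbf k}$ *full* if $F_z>0$ for all $0\le z\le\mathbf k$.

The next lemma is of the type studied by Handelman [12]. We derive it from Pólya's theorem [11]: a form that is strictly positive on the standard simplex has positive coefficients after multiplication by a high power of the sum of its variables.

**Lemma 3.7.** *Let $G\in R_{\mathbf 1}$ be full, and put $g=G^*$.*

*(a) For each $\mathbf c\in\mathbb Z^m$, the functions $U^*/g^l$ with $l\ge0$ and $U\in R_{\mathbf c+l\mathbf 1}$ are dense in $C(X)$.*

*(b) If $F\in R_{\mathbf k}$ and $F^*>0$ on $X$, then $G^TF$ is full for all large $T$.*

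*Proof.* (a) Note that $g>0$ on $X$. For $\mathbf c=0$ the functions form an algebra $\mathcal A$ containing $1$, $1/g$ and each $\sigma_i/g$, so the Stone–Weierstrass theorem applies. For other $\mathbf c$, multiply $\mathcal A$ by one strictly positive function of the required form.

(b) It suffices to obtain nonnegative coefficients, since we may first subtract a small full polynomial from $F$.

Suppose first that $\mathbf k=k\mathbf 1$. The functions $w_z=G_z(t^z)^*/g$, for $z\in\{0,1\}^m$, map $X$ onto the part of the simplex where the tensor $(w_z/G_z)$ has rank one. This part is the zero set of a polynomial $\Phi\ge0$, the sum of the squared $2\times2$ minors. Write $F^*/g^k=\Psi(w)$ for a form $\Psi$. For large $C$, the polynomial $\Psi+C\Phi$ is positive on the whole simplex. Homogenize it using $\sum w_z=1$, apply Pólya's theorem, and substitute back.

In general, let $k=\min k_i$ and $\mathbf c=\mathbf k-k\mathbf 1$. Write $F=\sum_{0\le\alpha\le\mathbf c}t^\alpha F_\alpha$ with $F_\alpha\in R_{k\mathbf 1}$, and let $E=\sum_{0\le\alpha\le\mathbf c} t^\alpha$. For $U\in R_{l\mathbf 1-\mathbf c}$, put
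$$\tilde F_\alpha=G^lF_\alpha+U(F-EF_\alpha)\in R_{(k+l)\mathbf 1}.$$
Then $\sum t^\alpha\tilde F_\alpha=G^lF$. By (a), we can choose $U^*/g^l$ uniformly close to $1/E^*$. Each $\tilde F_\alpha^*/g^l$ is then close to $F^*/E^*>0$, and the first case applies to each $\tilde F_\alpha$. ∎

Let $\Theta_\eta=\{\theta:\theta_i\ge\eta,\ \sum\theta_i=1\}$. The next lemma supplies one move.

**Lemma 3.8.** *Fix $\eta,\delta>0$ and sets $E\ni0$ and $E'\ni\mathbf d$ of integer points of $[0,\mathbf d]$. Assume that each point of $E'$ exceeds each point of $E$ in every coordinate. Then there is an integer $T$ with the following property. Suppose that*

- *$\theta\in\Theta_\eta$, and $G\in R_{\mathbf 1}$ has all $2^m$ coefficients in $[\delta,1]$;*
- *$\pi,\pi'$ are probability distributions on $E,E'$ with $\pi_0,\pi'_{\mathbf d}\ge\delta$;*
- *$r=\pi'-\pi$ lies in $I$.*

*Then $G^Tr=\Lambda(P)$ for a positive scheme $P\in K_{\mathbf d+T\mathbf 1}$.*

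*Proof.* First fix $\theta,G,\pi,\pi'$, and regard $r$ as an element of $R_{\mathbf d}$. We have $(t^z)^*=\prod_i(1+\sigma_i)^{z_i}(1-\sigma_i)^{d_i-z_i}$. Comparing points of $E$ with points of $E'$ gives
$$r^*>0\text{ on }[0,1]^m\setminus\{0\},\qquad r^*<0\text{ on }[-1,0]^m\setminus\{0\},\qquad \sum_i\partial_ir^*(0)>0. \tag{2}$$
The pair $0,\mathbf d$ makes these inequalities strict.

Let $\mathcal M$ be the $\mathcal A$-module of tuples $Y=P^*/g^k$ with $k\ge0$ and $P\in K_{\mathbf d+k\mathbf 1}$. With $\sigma_0=0$ and $Y_0=0$, define the *slopes*
$$Y_{ij}=\frac{Y_i-Y_j}{\sigma_i-\sigma_j}=\frac{2S_{ij}^*}{g^k}.$$
Here $S_{ij}$ is regarded as an element of $R_{\mathbf d+k\mathbf 1-e_i-e_j}$, with $e_0=0$. Any polynomial tuple in $\sigma$ with polynomial slopes lies in $\mathcal M$ after division by a high power of $g$.

By Lemma 3.6, some $Y\in\mathcal M$ has $\Lambda(Y)=r^*$. We correct $Y$ until its slopes are positive.

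*Correction at one point.* We claim that for each $\omega\in X$ there is $Z\in\mathcal M$ with $\Lambda(Z)=0$ such that all slopes of $Y+Z$ are positive at $\omega$.

For $\omega=0$, take $Z=0$. By (1), written in the variables $\sigma$, all slopes at $0$ equal a single number $a$, and $Y_i=a\sigma_i+O(\|\sigma\|^2)$. Then $a=\sum_i\partial_ir^*(0)>0$.

Let $\omega\ne0$. Consider the convex cone of polynomials $\varphi$ with $\varphi(0)=0$ and $\varphi'>0$ on $[-1,1]$. If some $\omega_i>0$, then $\varphi(y)=(2+y)^n-2^n$ makes $\sum\theta_i\varphi(\omega_i)$ positive for large $n$. If some $\omega_i<0$, then $-\varphi(-y)$ makes it negative. By (2), the cone therefore contains a $\varphi$ with $\sum\theta_i\varphi(\omega_i)=r^*(\omega)$. Put
$$Y'_i=\varphi(\sigma_i)-Y_i,\qquad Y''_i=\frac{\sigma_i^2}{\sum_j\theta_j\omega_j^2},\qquad Z=\Bigl(\frac{g(\omega)}{g}\Bigr)^{l}\bigl(\Lambda(Y'')Y'-\Lambda(Y')Y''\bigr).$$
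Then $\Lambda(Z)=0$, and $Z\in\mathcal M$ for large $l$. At $\omega$ we have $\Lambda(Y'')=1$ and $\Lambda(Y')=0$. So the slopes of $Y+Z$ at $\omega$ are divided differences of $\varphi$, which are positive. This proves the claim.

*Gluing.* Each correction works on a neighborhood of its point. Choose finitely many corrections $Z^1,\dots,Z^n$ whose neighborhoods cover $X$, and a subordinate partition of unity $\chi_1,\dots,\chi_n$. Then $Y_{ij}+\sum_\nu\chi_\nu Z^\nu_{ij}>0$ on $X$. By Lemma 3.7(a), this remains true when the $\chi_\nu$ are replaced by suitable $\tilde\chi_\nu\in\mathcal A$.

The element $Y+\sum\tilde\chi_\nu Z^\nu$ of $\mathcal M$ has positive slopes, and its image under $\Lambda$ is exactly $r^*$. By Lemma 3.7(b), for all large $T$ there is $P\in K_{\mathbf d+T\mathbf 1}$ with $\Lambda(P)=G^Tr$ and all $S_{ij}$ full.

*Uniformity.* By Lemma 3.6, in large degrees $\Lambda$ has rank independent of $\theta$. Its pseudoinverse and its range are therefore continuous in $\theta$. In particular, the set of allowed data $(\theta,G,\pi,\pi')$ is compact.

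For nearby allowed data, apply the pseudoinverse to the residual $G^Tr-\Lambda(P)$. This gives a small correction to $P$ that solves the new equation and keeps every $S_{ij}$ full. So each $T$ obtained above works on a neighborhood. Multiplication by $G$ shows that every larger $T$ also works there, and compactness finishes the proof. ∎

#### Proof of Theorem 3.4

The lower bound is Theorem 3.1. For the upper bound, let $\eta=1/(m\rho)$, so that $\theta\in\Theta_\eta$. All constants below depend only on $m$ and $\eta$.

Write $F\rightsquigarrow F'$ if $F'-F=\Lambda(P)$ for a positive scheme $P$. This relation is transitive. It is preserved by multiplication by a Laurent polynomial with nonnegative coefficients, and by the substitution $t\mapsto t^h=(t_1^h,\dots,t_m^h)$ for an integer $h\ge1$. We must show $1\rightsquigarrow t^x$ using few monomials.

*Smoothing factors.* The scheme $P_i=\frac12(t_i-1)\prod_{j\ne i}(1+\eta t_j)$ is positive, since $S_{ij}=\frac{1+\eta}2\prod_{k\ne i,j}(1+\eta t_k)$ for $i,j\ge1$. Put $G=1+\Lambda(P)$. Its coefficients sum to $1$, and its constant term is $\frac12$. For a nonempty set $B$ of features, with $\theta_B=\sum_{i\in B}\theta_i$, the coefficient of $\prod_{i\in B}t_i$ is
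$$\tfrac12\eta^{|B|-1}(\theta_B-\eta+\eta\theta_B)\ge\tfrac12\eta^{m+1}.$$

Let $\bar G(t)=G(1/t)$. The scheme $-P(1/t)$ is also positive, so $1\rightsquigarrow G$ and $\bar G\rightsquigarrow1$. Write $G_h=G(t^h)$ and $\bar G_h=\bar G(t^h)$.

*Packets.* For $a\in[0,1]$, let
$$b_a(y)=\sum_{k<D}\binom ak(y-1)^k+(y-1)^D .$$
Since $D$ is even, $\binom aD\le0$. Taylor's theorem gives $b_a(y)\ge y^a+(y-1)^D$ for $y>0$. As $b_a$ is monic, it follows that $b_a^*>0$ on $[-1,1]$.

For real $\tau$, write $\tau\theta=v+a$ with $v\in\mathbb Z^m$ and $a\in[0,1)^m$, and put
$$J(\tau)=t^v\,G^{T_0}\prod_ib_{a_i}(t_i).$$
Fullness is an open condition and survives multiplication by $G$. So by Lemma 3.7(b) and compactness of $\Theta_\eta\times[0,1]^m$, a single $T_0$ makes $t^{-v}J(\tau)$ full, with coefficients uniformly bounded below. Modulo $\mathfrak a$ we have $J(\tau)\equiv e^{\tau p_1}\equiv1$. In particular, $J(\tau)$ is a probability distribution. Let $J_h(\tau)$ be $J(\tau/h)$ evaluated at $t^h$.

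Call $\pi$ an *$h$-packet at time $\tau$* if:

- $\pi$ is a probability distribution on $h\mathbb Z^m$ with $\pi-1\in I$;
- its support lies within $Lh$ of $\tau\theta$ in each coordinate;
- its support has a least and a greatest point, each of mass at least $\delta$.

Membership in $I$ is unaffected by $t\mapsto t^h$, because $\mathfrak a$ is homogeneous. We can therefore fix $L$ and $\delta$ so that $J_h(\tau)F$ and $J_{2h}(\tau)F$ are $h$-packets at time $\tau$ for every $F\in\{1,G_h,G_{2h},\bar G_h\}$. Also, $1$ is an $h$-packet at time $0$, and $t^x$ is a $1$-packet at time $|x|$.

Let $c=(2L+1)/\eta$. Suppose $\pi,\pi'$ are $h$-packets at times $\tau,\tau'$ with $ch\le\tau'-\tau\le2ch$. After translation and division by $h$, their supports form one of finitely many pairs $E,E'$ allowed in Lemma 3.8. Apply that lemma with $G$ and with $t^{\mathbf 1}\bar G$. We obtain a single $T\ge1$ such that
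$$G_h^T\pi\rightsquigarrow G_h^T\pi',\qquad \bar G_h^T\pi\rightsquigarrow\bar G_h^T\pi'. \tag{3}$$

*The route.* If $|x|<3cT$, Example 3.5 uses a bounded number of points. Otherwise let $H$ be the largest power of two with $3cTH\le|x|$. Put $\tau_0=|x|-cT(H+1)$, which lies in $[cH,6cTH]$.

1. **Start.** Split $[0,\tau_0]$ into at most $6T$ intervals with lengths in $[cH,2cH]$. Then (3) gives $1\rightsquigarrow G_H^T\rightsquigarrow G_H^TJ_H(\tau_0)$.

2. **Refine.** For $h=H/2,H/4,\dots,1$, use
$$G_{2h}^TJ_{2h}(\tau)\rightsquigarrow G_h^TG_{2h}^TJ_{2h}(\tau)\rightsquigarrow G_h^TJ_h(\tau+cTh).$$
The first arrow uses $1\rightsquigarrow G_h$. The second consists of $T$ applications of the first relation in (3), each multiplied by the remaining power of $G_{2h}$. Each application removes one factor $G_{2h}$ and advances the time by $ch$.

3. **Finish.** The time is now $\tau=|x|-2cT$. Use
$$G^TJ_1(\tau)\rightsquigarrow G^T\bar G^TJ_1(\tau+cT)\rightsquigarrow\bar G^Tt^x\rightsquigarrow t^x .$$
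The first arrow inserts the factors $\bar G$ one at a time, using the first relation in (3). The second removes the factors $G$ one at a time, using the second relation, and its last packet is $t^x$. The third uses $\bar G\rightsquigarrow1$.

There are $O(\log 2N)$ moves. The scheme of each move is a monomial times a tuple of polynomials of bounded degree in $t^h$. Their sum is a positive scheme with $O(\log2N)$ monomials and image $t^x-1$. ∎

### 3.4 One binary feature

Theorems 3.3 and 3.4 might suggest that the cost is always of order $\rho+\log N$, where $\rho=\max_i x_i/\min_i x_i$. In the discrete setting this fails for every $m\ge3$.

**Theorem 3.9.** *For each $m\ge3$ there is $c_m>0$ such that $Q_{\mathbb Z}(n,\dots,n,1)\ge c_mn^{m/2}$ for all $n\ge1$.*

Let $d=m-1$, $B=(t_1+\dots+t_d)/d$ and $W=\sum_{k\ge0}B^k$. The *level* of $z\in\mathbb Z^d$ is $\ell(z)=\sum z_i$. Write $\|F\|_1=\sum|F_z|$. Implied constants depend only on $d$.

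**Lemma 3.10.** *For every polynomial $F$, every $i\le d$ and every $\lambda>0$, at most $O(\|F\|_1/\lambda)$ coefficients of $(t_i-1)^2WF$ exceed $\lambda$ in absolute value.*

*Proof.* Put $\kappa_k=(t_i-B)^2B^k$ and $\kappa=\sum_{k\ge0}\kappa_k$. Since $(t_i-1)^2W=\kappa-(2t_i-1-B)$, it suffices to treat $\kappa$.

Put $z^\perp=z-\ell(z)\mathbf 1/d$ and $\|z\|=\max(|\ell(z)|^{1/2},\|z^\perp\|_2)$. This defines a translation-invariant metric for which counting measure is doubling. The Calderón–Zygmund theorem for such spaces [16, Chapter III] gives the desired estimate provided that convolution with $\kappa$ is bounded on $\ell^2$ and
$$\sup_{y\ne0}\ \sum_{\|z\|>3\|y\|}|\kappa(z-y)-\kappa(z)|<\infty . \tag{4}$$

On the unit torus, for $0<s<1$,
$$|t_i-B|^2\le8d\,\mathrm{Re}(1-B)\le16d\,|1-sB|.$$
So the kernels $\sum s^k\kappa_k$ have uniformly bounded Fourier transforms. Letting $s\to1$ proves the $\ell^2$ bound.

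For (4), let $\mu(F)=\sum|F_z|\,\|z^\perp\|_2$. The coefficient of $t^z$ in $(t_a-t_b)B^k$ is $d(z_a-z_b)/(k+1)$ times its coefficient in $B^{k+1}$. The multinomial variance therefore gives
$$\|(t_a-t_b)B^k\|_1\lesssim(k+1)^{-1/2},\qquad\mu\bigl((t_a-t_b)B^k\bigr)\lesssim1 .$$
Now $t_i-B$ is an average of such differences, and $\mu(FF')\le\mu(F)\|F'\|_1+\|F\|_1\mu(F')$. Splitting $B^k$ into two or three nearly equal powers yields
$$\mu(\kappa_k)\lesssim(k+1)^{-1/2},\qquad\|(t_a-t_b)\kappa_k\|_1\lesssim(k+1)^{-3/2}.$$

Let $r=\|y\|\ge1$ and $j=\ell(y)$. On levels at most $2r^2$, every nonzero term of (4) has $\|z^\perp\|_2>2r$ and $\|(z-y)^\perp\|_2>2r$. These levels contribute $\lesssim r^{-1}\sum_{k\le3r^2}\mu(\kappa_k)\lesssim1$.

On a level $k>2r^2$, the difference is $(t^y-B^j)\kappa_{k-j}$ if $j\ge0$, and $(t^yB^{-j}-1)\kappa_k$ otherwise. In either case, the first factor is an average of differences of two monomials on a common level, at mean distance $O(r)$. It is thus a combination of monomial multiples of the $t_a-t_b$ with total weight $O(r)$. These levels contribute $\lesssim\sum_{k>2r^2}rk^{-3/2}\lesssim1$. ∎

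*Proof of Theorem 3.9.* Write an admissible method as $A_i(f)=x_iP_i[f]$. Dummy and Remark 2.2 show that $P$ is a scheme. AIM, applied to indicators of half-lines, shows that each $S_{0i}$ has nonnegative coefficients. As before, the resulting flow stays in $[0,x]$. Hence
$$P_m=(t_m-1)M,\qquad P_i=(t_i-1)(L_i+t_mK_i)\quad(i\le d),$$
where $M,L_i,K_i$ are polynomials in $t_1,\dots,t_d$ with nonnegative coefficients. On the zero model, any algorithm must query every point in the support of $P_m$. It remains to count the monomials of $M$.

Let $\nu=nd$. Setting $t_m=t_i$ gives $M=L_i+t_iK_i$. Completeness says $\sum x_iP_i=t^x-1$. Evaluating this at $t_m=1$, and separately taking its coefficient of $t_m$, gives
$$\nu(1-B)M=1-(t_1\cdots t_d)^n-n\sum_i(t_i-1)^2K_i, \tag{5}$$
$$M+n\sum_i(t_i-1)K_i=(t_1\cdots t_d)^n. \tag{6}$$

When all $m$ variables are set equal, all $P_i$ coincide. Completeness then shows that $M$ has mass $1/(\nu+1)$ on each level $0,\dots,\nu$. By (6), $n\sum_iK_i$ has mass $(k+1)/(\nu+1)$ on each level $k<\nu$.

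Take $k_0=\lfloor\varepsilon n\rfloor$, with $\varepsilon$ small and $n$ large. Let $F_i$ be the part of $nK_i$ on levels at most $k_0$. By nonnegativity, $\sum_i\|F_i\|_1\le4\varepsilon k_0$. Multiplying (5) by $W$ gives, on these levels,
$$\nu M=W-\sum_i(t_i-1)^2WF_i .$$

By Stirling's formula, for some $c>0$ depending only on $d$, at least $ck_0^{(d+1)/2}$ coefficients of $W$ on levels in $[k_0/2,k_0]$ exceed $ck_0^{-(d-1)/2}$. By Lemma 3.10, the subtracted sum can cancel only $O(\varepsilon k_0^{(d+1)/2})$ of them. For a small fixed $\varepsilon$, at least half survive. So $M$ has $\Omega(n^{m/2})$ monomials. Decreasing $c_m$ covers small $n$. ∎

## 4 Worked Examples

**The counterexample of [1].** Take $f=\log(1+10z_1+9z_2)$ and $x=(4,1)$. BShap returns about $(2.66,1.25)$, or $(0.67,1.25)$ per unit, which reverses the ranking. The tiling by four unit squares returns about $(3.17,0.74)$, or $(0.79,0.74)$ per unit.

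**Larger counts.** For $x=(89,55)$, Euclid's algorithm gives a tiling with sides $55,34,21,13,8,5,3,2,1,1$. The tiling method uses at most 22 evaluations. The grid of the discrete Aumann–Shapley method has 5,040 points.

**Sensitivity to one coordinate.** For fixed $m\ge3$, the last feature alone changes the order of the cost.

| Explicand | Evaluations | Reason |
|---|---|---|
| $(n,\dots,n,n)$ | $Q_{\mathbb Z}\le2^m$ | Example 3.5 at $\mathbf 1$, rescaled (BShap) |
| $(n,\dots,n,n+1)$ | $Q,Q_{\mathbb Z}=\Theta(\log n)$ | Theorem 3.4 |
| $(n,\dots,n,1)$ | $Q_{\mathbb Z}=\Omega(n^{m/2})$ | Theorem 3.9 |
| $(n,\dots,n,\sqrt2\,n)$ | $Q=\infty$ | Theorem 3.1 |

## 5 Conclusion

A finite, Shapley-like formula preserving ASPM exists exactly for commensurable feature changes. We determined its optimal order of size for two features, and for any fixed number of features of comparable magnitude.

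Three questions remain open.

1. The constant $C(m,\rho)$ comes from compactness, and we have no explicit upper bound for it. Theorem 3.9 shows that it grows at least like $\rho^{m/2}/\log\rho$.
2. At $(n,\dots,n,1)$, the discrete cost lies between $\Omega(n^{m/2})$ and $O(n^{m-1})$. We have not closed this gap.
3. We have not required the weak pairwise axiom of [1], and do not know whether adding it changes the cost.

## References

[1] D. Chen. Can I trust the explanations? Investigating explainable machine learning methods for monotonic models. arXiv:2309.13246, 2023.

[2] M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. ICML, 2017.

[3] M. Sundararajan, A. Najmi. The many Shapley values for model explanation. ICML, 2020.

[4] D. Chen, P. Guo. Shapley in context: Explaining financial language with domain expertise. arXiv:2607.00856, 2026.

[5] H. Moulin. On additive methods to share joint costs. *Japanese Economic Review* 46, 1995.

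[6] Y. Sprumont. On the discrete version of the Aumann–Shapley cost-sharing method. *Econometrica* 73, 2005.

[7] A. Belahcen, S. Mussard. Aumann-SHAP: The geometry of counterfactual interaction explanations in machine learning. arXiv:2603.14014, 2026.

[8] G. Uribarri, A. Matakos. The price of exact Shapley values. arXiv:2612.00325, 2026.

[9] M. Dehn. Über Zerlegung von Rechtecken in Rechtecke. *Mathematische Annalen* 57, 1903.

[10] R. Kenyon. Tiling a rectangle with the fewest squares. *Journal of Combinatorial Theory A* 76, 1996.

[11] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich* 73, 1928.

[12] D. Handelman. Deciding eventual positivity of polynomials. *Ergodic Theory and Dynamical Systems* 6, 1986.

[13] G. De Philippis, F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics* 184, 2016.

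[14] E. Friedman, H. Moulin. Three methods to share joint costs or surplus. *Journal of Economic Theory* 87, 1999.

[15] H. Moulin, R. Vohra. Characterization of additive cost sharing methods. *Economics Letters* 80, 2003.

[16] R. Coifman, G. Weiss. *Analyse harmonique non-commutative sur certains espaces homogènes.* Lecture Notes in Mathematics 242, Springer, 1971.
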